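\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\SHIFT}{\operatorname{SHIFT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\definition}{\textit}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Long common subsequences between almost uncorrelated words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bukh and Hogenson showed that if two length-$n$ subwords of a uniformly
random word overlap in $\ell$ symbols, then their longest common
subsequence (LCS) has length about $\max(\ell,\gamma_k n)$. We study how
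far the independence of the symbols can be relaxed. We construct two
words, each uniform on $[k]^n$, with expected LCS at least
$(1-\varepsilon)n$ and maximal correlation at most
$n^{-c\varepsilon/\log k}$. For $\varepsilon\le 1/200$ and large $n$ this
is optimal up to the value of $c$ and a constant factor. For each large
$n$ we then obtain a stationary source for which the Bukh--Hogenson
formula fails, although its length-$n$ subwords are exactly uniform and
it is $\rho$-mixing at a polynomial rate that does not depend on $n$.
Conversely, the formula holds to within $\delta n$ if subwords of length
$C\log n$ are uniform and correlations at distance $\delta n/4$ are at
most $n^{-C}$, where $C=C(k,\delta)$.
\end{abstract}

\section{Introduction}
We consider words over the alphabet $[k]\eqdef\{1,\dots,k\}$, where
$k\ge 2$. Positions are numbered from $0$. The \definition{subword} of
$W$ occupying positions $a,\dots,b-1$ is $W[a,b)$, and the
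\definition{subsequence} occupying a set $A$ of positions is $W[A]$. The
greatest length of a word that is a subsequence of both $V$ and $W$ is
denoted by $\LCS(V,W)$. For instance,
$\LCS(\textsf{gattaca},\textsf{tacagat})=4$, and this is attained by the
overlap \textsf{taca}.

The notation $V\sim[k]^n$ means that $V$ is uniformly distributed on
$[k]^n$. Let $L_n$ be $\LCS(V,W)$ for \emph{independent}
$V,W\sim[k]^n$. Chv\'atal and Sankoff~\cite{CS} proved that $\E[L_n]/n$
converges to its supremum $\gamma_k$, and that $\gamma_k<1$.

A \definition{source} is a random sequence $Z$ of symbols indexed by
$\mathbb{Z}$. For $0\le\alpha\le1$ with $\alpha n$ an integer, put
\[
\SHIFT_Z(n,\alpha n)\eqdef\LCS\bigl(Z[0,n),\,Z[\alpha n,n+\alpha n)\bigr).
\]
When the symbols of $Z$ are independent and uniform, Bukh and
Hogenson~\cite{BH} proved that with high probability
\begin{equation}\label{formula}
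\SHIFT_Z(n,\alpha n)=\max(n-\alpha n,\gamma_k n)+o(n).
\end{equation}
Small shifts had been treated earlier by Ganguly, Mossel and
R\'acz~\cite{GMR}. In the language of DNA sequencing, \eqref{formula} says
that two reads are noticeably more similar than independent words only
if they overlap.

We ask whether this conclusion survives if each read is still uniformly
random, but distant parts of the source are only almost uncorrelated.
The \definition{maximal correlation} $\rho(X,Y)$ of two random objects is
the supremum of $\Cov(f(X),h(Y))$ over all real functions with
$\Var f(X)\le1$ and $\Var h(Y)\le 1$. It vanishes exactly when $X$ and
$Y$ are independent. The \definition{$\rho$-mixing coefficients} of a
source are
\[
\rho_Z(g)\eqdef\sup_t\rho\bigl(Z(-\infty,t),\,Z[t+g,\infty)\bigr);
\]
see~\cite{Bradley} for a survey.

If words are compared position by position, similarity forces
correlation. Indeed, if $V,W\sim[k]^n$ and
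$\Pr[V[i]=W[i]]\ge1-\varepsilon$ for even one $i$, then the indicators of
the symbols in position $i$ show that $\rho(V,W)\ge1-2\varepsilon$. We
will see that common subsequences behave very differently.

The closest earlier work concerns lower bounds for edit distance. Khot
and Naor~\cite{KN} and Krauthgamer and Rabani~\cite{KR} combined random
noise with shifts to rule out good embeddings into $\ell_1$. Rotations on
many scales were used by Andoni and Krauthgamer~\cite{AK} and by Andoni,
Krauthgamer and Onak~\cite{AKO}. The worst-case $\ell_1$ distortion was
recently determined up to a constant in the exponent~\cite{OpenAI}. We
borrow the use of noise and rotations from~\cite{KN,KR,AK,AKO}. These
operations alone cannot make the maximal correlation small, since under
them the number of occurrences of a given symbol remains highly
correlated. We know of no earlier example of $V,W\sim[k]^n$ with
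$\E[\LCS(V,W)]=n-o(n)$ and $\rho(V,W)$ bounded away from $1$.

\section{Results}
Two uniformly random words can be almost identical even though every
statistic of one is almost uncorrelated with every statistic of the other.
Logarithms without a subscript are natural.

\begin{thm}\label{pair}
There is an absolute constant $c>0$ such that for all $k,n\ge2$ and
$0<\varepsilon\le1$ there are random words $V,W\sim[k]^n$ with
\[
\E[\LCS(V,W)]\ge(1-\varepsilon)n
\qquad\text{and}\qquad
\rho(V,W)\le n^{-c\varepsilon/\log k}.
\]
\end{thm}

For small $\varepsilon$, the exponent has the right order in both
$\varepsilon$ and $k$.

\begin{thm}\label{optimal}
Let $k\ge2$ and $0<\varepsilon\le1/200$, and let $n$ exceed a suitable
absolute constant. If $V,W\sim[k]^n$ satisfy
$\E[\LCS(V,W)]\ge(1-\varepsilon)n$, then
\[
\rho(V,W)\ge 2^{-13}\,n^{-222\varepsilon/\log k}.
\]
\end{thm}

Thus, for fixed $k$, one can have $\E[\LCS(V,W)]\ge n-t_n$ together with
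$\rho(V,W)\to0$ if and only if $t_n/(n/\log n)\to\infty$.

The construction behind Theorem~\ref{pair} also gives sources that
violate~\eqref{formula}.

\begin{thm}\label{source}
Let $k\ge2$ and $0<\beta,\varepsilon\le1$. There is
$c=c(k,\beta,\varepsilon)>0$ such that for every sufficiently large $n$
there is a stationary source $Z$, depending on $n$, with these properties.
\begin{enumerate}
\item[(a)] Every subword of length at most $\beta n$ is uniformly
distributed.
\item[(b)] $\rho_Z(g)\le 2g^{-c}$ for all $g\ge1$.
\item[(c)] With probability $1-o(1)$, for all $\alpha$ simultaneously,
\[
\SHIFT_Z(n,\alpha n)\ge
\bigl(1-\dist(\alpha,\beta\mathbb{Z})-\varepsilon\bigr)n.
\]
\end{enumerate}
\end{thm}

For $\beta=1$ each read has exactly the same distribution as in~\cite{BH},
and yet two adjacent reads with no overlap have an LCS of length at least
$(1-\varepsilon)n$. For $\beta=\varepsilon$ the LCS has length at least
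$(1-2\varepsilon)n$ whatever the overlap is. The source has to depend on
$n$, because a source satisfying (a) for infinitely many $n$ has
independent symbols.

A polynomial rate is the limit for such examples.

\begin{thm}\label{converse}
For every $k\ge2$ and $0<\delta<1$ there is a $C$ such that the following
holds for all sufficiently large $n$. Let $Z$ be a source whose subwords
of length at most $C\log n$ are uniformly distributed, and suppose that
$\rho_Z(\lfloor\delta n/4\rfloor)\le n^{-C}$. Then with probability at
least $1-1/n$, for all $\alpha$ simultaneously,
\[
\bigl|\SHIFT_Z(n,\alpha n)-\max(n-\alpha n,\gamma_k n)\bigr|\le\delta n.
\]
\end{thm}

So, for sources satisfying (a), every superpolynomial mixing rate
implies~\eqref{formula}, and some polynomial rate does not. We do not
know whether one large exponent $C$ works for all $\delta$.

\section{Tools}
For words of equal length, let $d(V,W)\eqdef|V|-\LCS(V,W)$. This is half
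of the insertion--deletion distance, so it is a metric. It is at most the
Hamming distance, and $d(VV',WW')\le d(V,W)+d(V',W')$. Rotating a word
cyclically by $t$ positions moves it by at most $t$, and so does sliding a
window by $t$ positions along a longer word. Passing to prefixes of equal
length does not increase $d$, because in any common subsequence one of
the two prefixes has all its matched symbols matched into the other.

The number $\rho(X,Y)$ is the norm of the operator
$h\mapsto\E[h(Y)\mid X]$ on square-integrable functions of mean zero. In
particular, $\rho(X,X'')\le\rho(X,X')\rho(X',X'')$ whenever $X,X',X''$ is
a Markov chain.

\begin{lem}[Efron--Stein and McDiarmid inequalities; see \cite{BLM}]
\label{concentration}
Let $X\sim[k]^w$, and suppose that changing one symbol changes
$h\colon[k]^w\to\mathbb{R}$ by at most $1$. Then $\Var h(X)\le w/2$, and
for $t>0$,
\[
\Pr\bigl[|h(X)-\E[h(X)]|>t\bigr]\le2\exp(-2t^2/w).
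\]
\end{lem}

\begin{lem}[Kantorovich--Rubinstein duality, \cite{Villani},
Theorem~1.14]\label{duality}
Let $\mu,\nu$ be nonnegative measures of equal mass on a finite metric
space. There is a nonnegative measure $\pi$ on pairs, with marginals
$\mu$ and $\nu$, such that $\sum_{x,y}\pi(x,y)d(x,y)$ equals the maximum
of $\sum_x h(x)(\mu(x)-\nu(x))$ over $1$-Lipschitz functions $h$.
\end{lem}

Inner products of functions on $[k]^w$ are taken with respect to the
uniform probability measure. Let $H_w$ be the space of real functions of
mean zero on $[k]^w$.

\begin{lem}\label{flow}
For each unit vector $f\in H_w$ there is a symmetric function
$a(x,y)\ge0$ on pairs of words such that
$\sum_{x,y}a(x,y)d(x,y)\le\sqrt w$ and, for every $h$,
\[
\langle f,h\rangle^2\le\frac12\sum_{x,y}a(x,y)\bigl(h(x)-h(y)\bigr)^2.
\]
\end{lem}
\begin{proof}
Let $\mu$ and $\nu$ have densities $\max(f,0)$ and $\max(-f,0)$ with
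respect to the uniform measure. Both have mass $\E|f|/2\le1/2$. Take
$\pi$ from Lemma~\ref{duality}. If $h$ is $1$-Lipschitz for $d$, then
$\langle f,h\rangle\le\sqrt{\Var h}\le\sqrt w$ by
Lemma~\ref{concentration}. Hence $\sum\pi(x,y)d(x,y)\le\sqrt w$. For
arbitrary $h$, the Cauchy--Schwarz inequality gives
\[
\langle f,h\rangle^2
=\Bigl(\sum_{x,y}\pi(x,y)\bigl(h(x)-h(y)\bigr)\Bigr)^2
\le\frac12\sum_{x,y}\pi(x,y)\bigl(h(x)-h(y)\bigr)^2.
\]
So we may take $a(x,y)=(\pi(x,y)+\pi(y,x))/2$.
\end{proof}

\section{Proof of Theorem~\ref{pair}}
A \definition{channel} on $[k]^w$ is a doubly stochastic matrix $T$
indexed by words. It turns an input $X\sim[k]^w$ into an output
$Y\sim[k]^w$, and it acts on functions by $(Th)(x)=\E[h(Y)\mid X=x]$. The
product $ST$ is the channel that passes a word first through $S$ and then
through $T$. The tensor power $T^{\otimes B}$ cuts a word of length $Bw$
into $B$ blocks and passes them through $T$ independently. Define
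\[
\cost(T)\eqdef\E[d(X,Y)]/w.
\]
Then $\cost(ST)\le\cost(S)+\cost(T)$ and
$\cost(T^{\otimes B})\le\cost(T)=\cost(T^*)$.

Let $s_1(T)\ge s_2(T)\ge\dotsb$ be the singular values of $T$ on $H_w$, so
that $s_1(T)=\rho(X,Y)$. Put $s_0(T)=1$. The singular values of
$T^{\otimes B}$ on $H_{Bw}$ are the products
$s_{i_1}(T)\dotsm s_{i_B}(T)$ in which not all indices are zero. In
particular $s_1(T^{\otimes B})=s_1(T)$, a fact due to
Witsenhausen~\cite{Wits}. We will keep track of
\[
\sigma_p(T)\eqdef\sum_{i\ge1}s_i(T)^p.
\]

The construction alternates two operations. Taking the $B$th tensor power
multiplies $\sigma_p$ by at least $B$, but a small random rotation undoes
most of this increase. After the rotation only a few singular values are
large, and Lemma~\ref{flow} lets us lower them at little cost.

\begin{lem}\label{rotate}
Let $1\le M\le B$ be integers, let $p\ge2$, and let $T$ be a channel on
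$[k]^w$ with $\sigma_p(T)\le B^{-2}$. There is a channel $R$ on
$[k]^{Bw}$ with
\[
\cost(R)\le\frac{M\log B}{pB}
\qquad\text{and}\qquad
\sigma_p(RT^{\otimes B})\le(B/M+2)\,\sigma_p(T).
\]
\end{lem}
\begin{proof}
Let $\Pi$ be the channel that rotates a word by $w$ positions. Set
\[
A=\frac1M\sum_{i=0}^{M-1}\Pi^i,\qquad
\tau=\frac{\log B}{p},\qquad
R=\exp\bigl(-\tau(I-A^*A)\bigr).
\]
The channel $A^*A$ rotates by fewer than $Mw$ positions, and $R$ applies
it a Poisson number of times with mean $\tau$. Hence
$\cost(R)\le\tau M/B$.

Write $H_{Bw}=H'\oplus H''$, where $H'\cong\mathbb{R}^B\otimes H_w$ is
spanned by the mean-zero functions of a single block and $H''$ is its
orthogonal complement. Both $R$ and $T^{\otimes B}$ preserve both
summands. Abbreviate $\sigma_p(T)$ to $\sigma$.

On $H'$, the operator $A$ acts as $A_0\otimes I$, where $A_0$ is a
$B\times B$ circulant matrix in which each row has $M$ entries equal to
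$1/M$ and the rest zero. The eigenvalues $\nu_1,\dots,\nu_B$ of
$A_0^*A_0$ lie in $[0,1]$ and sum to $B/M$. The singular values of
$RT^{\otimes B}$ on $H'$ are $e^{-\tau(1-\nu_l)}s_i(T)$ for
$1\le l\le B$ and $i\ge1$. By convexity of $\nu\mapsto B^{\nu-1}$, their
$p$th powers sum to
\[
\sigma\sum_lB^{\nu_l-1}\le\sigma\sum_l(1/B+\nu_l)=(1+B/M)\sigma.
\]

On $H''$, the singular values of $T^{\otimes B}$ are the products with at
least two nonzero indices, and $R$ is a contraction. So $H''$ contributes
at most
\[
(1+\sigma)^B-1-B\sigma\le(B\sigma)^2\le\sigma.\qedhere
\]
\end{proof}

\begin{lem}\label{cap}
Let $p\ge2$ and let $T$ be a channel on $[k]^w$. There is a channel $S$ on
$[k]^w$ with $\cost(S)\le2\sigma_p(T)/p$ such that for all $i\ge1$,
\[
s_i(ST)\le\min\bigl(s_i(T),\,w^{-1/(2p)}\bigr).
\]
\end{lem}
\begin{proof}
Write $s_i=s_i(T)$ and $\lambda=w^{-1/(2p)}$. Choose orthonormal bases
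$(f_i)$ and $(h_i)$ of $H_w$ with $Th_i=s_if_i$. Let
$t_i=\max(s_i^2/\lambda^2-1,0)$. Bernoulli's inequality gives
$u-1\le(2/p)u^{p/2}$ for $u\ge1$, and therefore
\begin{equation}\label{tracebound}
\sum_it_i\le\frac{2\sigma_p(T)}{p\lambda^p}=\frac{2\sigma_p(T)\sqrt w}{p}.
\end{equation}

Let $a_i$ be the function that Lemma~\ref{flow} assigns to $f_i$, and let
$a=\sum_it_ia_i$. Consider the continuous-time Markov chain that jumps
from $x$ to $y$ at rate $k^wa(x,y)$. Its generator is $-G$, where $G$ is
symmetric and
\[
\langle h,Gh\rangle=\frac12\sum_{x,y}a(x,y)\bigl(h(x)-h(y)\bigr)^2
\ge\sum_it_i\langle f_i,h\rangle^2.
\]
In other words, $G\succeq P$ on $H_w$ in the positive semidefinite order,
where $Pf_i=t_if_i$.

Let $S$ be the channel that runs this chain for an independent
exponential time of mean $1$, so that $S=(I+G)^{-1}$. The uniform
distribution is stationary for the chain. Thus the expected total
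$d$-length of the jumps made by $S$ is
$\sum_{x,y}a(x,y)d(x,y)\le\sqrt w\sum_it_i$. By~\eqref{tracebound} and the
triangle inequality, $\cost(S)\le2\sigma_p(T)/p$.

Since $0\preceq S\preceq I$ and inversion reverses the order on positive
definite operators, $S^2\preceq S\preceq(I+P)^{-1}$ on $H_w$. Hence
\[
(ST)^*(ST)\preceq T^*(I+P)^{-1}T.
\]
The operator on the right has eigenvectors $h_i$ with eigenvalues
$s_i^2/(1+t_i)=\min(s_i^2,\lambda^2)$. The claim follows from the min--max
principle.
\end{proof}

We iterate along the lengths $w_j\eqdef2^{j(j-1)/2}$. Note that $w_1=1$,
that $w_{j+1}=2^jw_j$, and that $w_{j+1}\le w_j^3$ for $j\ge2$.

\begin{lem}\label{tower}
There is an absolute constant $0<c_0\le1$ such that for all $k\ge2$ and
$0<\eta\le1$ there are channels $T_j$ on $[k]^{w_j}$, $j\ge1$, with
\[
\cost(T_j)\le\eta
\qquad\text{and}\qquad
s_1(T_j)\le w_j^{-c_0\eta/\log k}.
\]
Moreover, $T_{j+1}=Q_jT_j^{\otimes2^j}$ for some channel $Q_j$.
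\end{lem}
\begin{proof}
Let $C_0\ge3$ be a large absolute constant, and set
\[
p_1=\frac{C_0\log k}{\eta},\qquad
p_{j+1}=(1+\theta_j)p_j,\qquad
\theta_j=\frac{2\log(4j^3+8)}{\log w_{j+1}}.
\]
As $\log w_{j+1}$ is quadratic in $j$, the series $\sum\theta_j$
converges. So $2\le p_1\le p_j\le C_1p_1$ for an absolute constant $C_1$.
We will maintain the inequality
\begin{equation}\label{invariant}
\sigma_{p_j}(T_j)\le4^{-j}.
\end{equation}

Let $T_1$ keep its one symbol with probability $(4k)^{-1/p_1}$ and
otherwise resample it uniformly. Its $k-1$ singular values equal
$(4k)^{-1/p_1}$, so \eqref{invariant} holds. Also
$\cost(T_1)\le\log(4k)/p_1$.

Given $T_j$, apply Lemma~\ref{rotate} with $p=p_j$, $B=2^j$ and
$M=\lceil2^j/j^3\rceil$. The channel $T'=RT_j^{\otimes B}$ satisfies
$\sigma_{p_j}(T')\le(j^3+2)4^{-j}$. Apply Lemma~\ref{cap} to $T'$ with
$p=p_j$, and let $T_{j+1}=ST'$. Then
\begin{equation}\label{top}
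s_1(T_{j+1})\le w_{j+1}^{-1/(2p_j)},
\end{equation}
and consequently
\[
\sigma_{p_{j+1}}(T_{j+1})
\le s_1(T_{j+1})^{\theta_jp_j}\,\sigma_{p_j}(T')
\le w_{j+1}^{-\theta_j/2}(j^3+2)4^{-j}=4^{-j-1}.
\]
This restores~\eqref{invariant}.

Adding the costs of all steps, we see that every $T_j$ has cost at most
\[
\frac1{p_1}\Bigl(\log(4k)
+\sum_{i\ge1}\bigl(i(i^{-3}+2^{-i})+2(i^3+2)4^{-i}\bigr)\Bigr).
\]
The series converges, so this is at most $\eta$ when $C_0$ is large. The
bound on $s_1$ is trivial for $j=1$. For $j\ge2$ it follows
from~\eqref{top} with $c_0=1/(2C_0C_1)$.
\end{proof}

To prove Theorem~\ref{pair}, apply Lemma~\ref{tower} with
$\eta=\varepsilon/2$, and choose $J$ with $w_J\le n<w_{J+1}$. Then
$J\ge2$, so $w_J\ge n^{1/3}$. The channel
$T_J^{\otimes\lceil n/w_J\rceil}$ acts on words of length between $n$ and
$2n$. Let $V$ and $W$ be the length-$n$ prefixes of its input and output.
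Then $\E[d(V,W)]\le2\eta n=\varepsilon n$, and
\[
\rho(V,W)\le s_1(T_J)\le n^{-c_0\varepsilon/(6\log k)}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{optimal}}
We will show that the counts of certain patterns with gaps are correlated.
It suffices to prove the bound with $2^{-12}$ in place of $2^{-13}$ when
$\varepsilon\ge n^{-1/2}$. Indeed, raising a smaller $\varepsilon$ to
$n^{-1/2}$ changes the bound by a factor that tends to $1$. Set
\[
b=\Bigl\lfloor\frac1{16\varepsilon}\Bigr\rfloor\ge12,\qquad
r=\Bigl\lceil\frac{2\log_k(4n)}{b}\Bigr\rceil,\qquad m=rb.
\]
Note that $m=O(\sqrt n)$ uniformly in $k$.

Fix a longest common subsequence of $V$ and $W$. It leaves $d(V,W)$
symbols of each word unmatched, and gives every other symbol a partner. A
\definition{window} is a subword $V[i,i+2m)$, which we cut into $2r$
\definition{pieces} of length $b$. Its \definition{defects} are its
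unmatched symbols, together with the unmatched symbols of $W$ that lie
between partners of its symbols. Call a window \definition{good} if it has
at most $r$ defects.

Each unmatched symbol is a defect of at most $2m$ windows. So the expected
number of windows that are not good is at most
$4m\varepsilon n/r\le n/4$. There are at least $3n/4$ windows, and
therefore the expected number of good ones is at least $n/2$.

In a good window, at least $r$ pieces are matched in their entirety to
contiguous subwords of $W$, because every other piece accounts for a
defect of its own. Choose the first $r$ such pieces. Let $A$ be the set
of their positions relative to the start of the window. Let $B$ be the
set of positions of their partners relative to the first of these
partners. Thus $|A|=|B|=m$, and $V[i+A]=W[j+B]$ for some $j$.

There are at most $4^r$ possibilities for $A$. Given $A$, the set $B$ is
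determined by the $r-1$ amounts by which the gaps between consecutive
chosen pieces change from $V$ to $W$. The absolute values of these
amounts sum to at most $r$, which leaves at most
$2^{r-1}\binom{2r-1}{r-1}\le8^r$ possibilities. Hence some fixed pair
$(A,B)$ arises from at least $32^{-r}n/2$ windows in expectation.

For this pair and for $u\in[k]^m$, let $X_u$ be the number of $i$ with
$V[i+A]=u$, and let $Y_u$ be the number of $j$ with $W[j+B]=u$. Each of
$i$ and $j$ takes at most $n$ values, so
\[
\sum_u\Cov(X_u,Y_u)\ge32^{-r}n/2-n^2k^{-m}\ge32^{-r}n/4.
\]
The last step uses $k^{m/2}\ge4n$ and $k^{m/2}\ge2^{6r}\ge32^r$.

If $i<i'$, then $\Pr\bigl[V[i+A]=V[i'+A]\bigr]=k^{-m}$. To see this, expose
$V$ from left to right: each of the $m$ equations prescribes the value of
a new symbol. (A similar exposure argument is used in~\cite{BH}.)
Therefore
\[
\sum_u\Var X_u
=\sum_{i,i'}\Bigl(\Pr\bigl[V[i+A]=V[i'+A]\bigr]-k^{-m}\Bigr)\le n,
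\]
and likewise $\sum_u\Var Y_u\le n$. By the Cauchy--Schwarz inequality,
$\sum_u\Cov(X_u,Y_u)\le\rho(V,W)\,n$. We conclude that
$\rho(V,W)\ge32^{-r}/4$.

Finally, $b\ge1/(32\varepsilon)$ gives $r\le64\varepsilon\log_kn+2$. As
$64\log32<222$, we obtain
$\rho(V,W)\ge2^{-12}n^{-222\varepsilon/\log k}$.\qed

\section{Proof of Theorem~\ref{source}}
The source will repeat itself approximately, with period about $\beta n$,
and each repetition will be disguised by the channels of
Lemma~\ref{tower}. Apply that lemma with $\eta=\varepsilon\beta/15$, and
write $\lambda_j=s_1(T_j)$. Choose $J$ with $w_J\le n^{1/8}<w_{J+1}$, and
put
\[
w=w_J\ge n^{1/24},\qquad N=\lceil\beta n\rceil+w,\qquad K=T_J^*T_J.
\]
The channel $K$ is symmetric and has cost at most $2\eta$. By the last
assertion of Lemma~\ref{tower}, for each $j\le J$ there is a channel $K_j$
with
\begin{equation}\label{factor}
K=(T_j^*)^{\otimes w/w_j}K_j.
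\end{equation}

To make the source stationary, we use a random partition $\mathcal P$ of
$\mathbb Z$ into intervals, called \definition{cells}. Mark each integer
independently with probability $n^{-1/4}$. Whenever $t$ is marked,
$1\le i\le\sqrt n/w$, and $(t,t+iw)$ contains no mark, declare
$[t+(i-1)w,t+iw)$ a \definition{long} cell. Each remaining integer forms a
\definition{short} cell. This partition is stationary, and the cell
containing $x$ is determined by the marks within distance $\sqrt n$ of
$x$. That cell is long if there is a mark in $[x-\sqrt n+w,x]$ and none in
$(x,x+w]$, which happens with probability $1-o(1)$.

Given $\mathcal P$, we generate $Z$ from left to right. For a long cell
$I$, the word $Z[I]$ is the result of passing $Z[I-N]$ through $K$. For a
short cell $I$, it is a fresh uniform symbol. More precisely, for each
cell boundary $s$ let $X_s=Z[s-N,s)$. For a cell $[s,s')$, our rule
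defines a transition from $X_s$ to $X_{s'}$ that preserves the uniform
distribution on $[k]^N$. We let $(X_s)$ be the two-sided Markov chain with
these transitions and with uniform marginals.

The construction commutes with translations, so $Z$ is stationary. Since
$K$ is symmetric, the reversed chain has the same description: it
generates $Z[I-N]$ from $Z[I]$, going through the cells from right to left.

\paragraph{Property (a).}
Consecutive cell boundaries are at most $w$ apart. So every subword of
length at most $N-w$ lies within some $X_s$, and it is uniform even
conditionally on $\mathcal P$.

\paragraph{Property (b).}
Let $f$ be a function of $Z(-\infty,0)$ and let $h$ be a function of
$Z[g,\infty)$, both square-integrable. The conditional law of
$Z(-\infty,0)$ given $\mathcal P$ depends only on the cells meeting
$(-\infty,w)$. That of $Z[0,\infty)$ depends only on the cells meeting
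$[N-w,\infty)$, since we can start the chain from a boundary in $(N-w,N]$.
These two families of cells are independent for large $n$. Hence
$\E[f\mid\mathcal P]$ and $\E[h\mid\mathcal P]$ are independent, and
\[
\Cov(f,h)=\E\bigl[\Cov(f,h\mid\mathcal P)\bigr].
\]
By the Cauchy--Schwarz inequality, it is enough to prove (b) conditionally
on each value of $\mathcal P$. We fix one, and write $\rho'(g)$ for the
conditional mixing coefficients. We claim that
\begin{equation}\label{gap}
\rho'(g)\le2\lambda_j\qquad\text{whenever $j\le J$ and $g\ge2w_j$.}
\end{equation}

Since $\mathcal P$ is arbitrary, we may again take the gap to be $[0,g)$.
Let $f$ and $h$ be as above, with variances at most $1$. Choose a cell
boundary $s\in[N/2,N/2+w)$, so that $[s-N,s)$ contains $[-w,3w)$. Put
$F=\E[f\mid X_s]$ and $H=\E[h\mid X_s]$. By the Markov property,
$\Cov(f,h)=\Cov(F,H)$.

Cut each long cell into blocks of length $w_j$, and choose a boundary
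$a\in[0,w_j)$ of a cell or a block. Generate the past from $X_s$ by the
reversed chain, carrying out $K$ in the two stages given
by~\eqref{factor}. Let $Y$ consist of the outputs of the first stage
$T_j^*$ on the blocks inside $[a,s)$. The reversed chain uses $Z[a,s)$ only
through $Y$. So $f$ is a function of $Z[s-N,a)$, of $Y$, and of
randomness independent of $(X_s,Y)$. Moreover, the pair $(Z[a,s),Y)$ is
independent of $Z[s-N,a)$, and its maximal correlation is at most
$s_1(T_j^*)=\lambda_j$. Therefore
\[
\Var\bigl(F\mid Z[s-N,a)\bigr)\le\lambda_j^2\Var\bigl(f\mid Z[s-N,a)\bigr).
\]
Taking expectations, we get $\|F-F_0\|_2\le\lambda_j$, where
$F_0=\E\bigl[F\mid Z[s-N,a)\bigr]$.

Now apply the same argument to the forward chain. Its inputs are the
translated cells $I-N$, and we choose a boundary $b\in[w_j,2w_j)$ of such a
cell or of one of its blocks. As $b\le g$, the function $h$ uses
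$Z[s-N,b)$ only through the outputs of $T_j^*$. Hence
$\|H-H_0\|_2\le\lambda_j$, where $H_0=\E\bigl[H\mid Z[b,s)\bigr]$. Since
$a<b$ and $X_s$ is uniform, $F_0$ and $H_0$ are independent. Thus
\[
\Cov(F,H)=\Cov(F-F_0,H)+\Cov(F_0,H-H_0)\le2\lambda_j,
\]
which proves~\eqref{gap}.

Let $c=c_0\eta/(50\log k)$. For $g<4$ the bound in (b) is trivial. If
$4\le g\le N^2$, take the largest $j\le J$ with $2w_j\le g$; then $j\ge2$.
Either $j<J$ and $g<2w_{j+1}\le w_j^4$, or $j=J$ and
$g\le4n^2\le w^{50}$. In both cases $w_j\ge g^{1/50}$, and \eqref{gap}
gives $\rho'(g)\le2g^{-c}$.

If $g>N^2$, let $q=\lfloor g/(3N)\rfloor\ge\lfloor\sqrt g/3\rfloor$. Inside
the gap we can find cell boundaries $s_0<\dots<s_q$ that are at least $2N$
apart. By~\eqref{gap}, $\rho(X_{s_i},X_{s_{i+1}})\le2\lambda_J\le1/2$ for
large $n$. The Markov property then gives $\rho'(g)\le2^{-q}\le1/g$, again
for large $n$.

\paragraph{Property (c).}
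Let $\Delta$ be the sum of $d(Z[I-N],Z[I])$ over all cells
$I\subseteq[0,3n)$. By Markov's inequality, the short cells contribute
$o(n)$ with probability $1-o(1)$. Given $\mathcal P$, the term of a long
cell is at most $w$ and has mean at most $2\eta w$. If $s$ is a cell
boundary, the terms of the cells inside $[s,s+N)$ are independent, since
their inputs are disjoint subwords of $X_s$. The cells split into
$O(1/\beta)$ such groups, so the conditional variance of the contribution
of the long cells is $O_\beta(nw)=o(n^2)$. By Chebyshev's inequality,
$\Delta\le7\eta n$ with probability $1-o(1)$. Assume that this holds.

Given $\alpha$, choose an integer $q\ge0$ with
$|\alpha-q\beta|=\dist(\alpha,\beta\mathbb Z)$. Then $q\beta\le3/2$, and
$qN+n\le3n$ for large $n$. The words $U_i=Z[iN,iN+n)$ satisfy
$d(U_{i-1},U_i)\le\Delta+2w$ for $1\le i\le q$, where $2w$ accounts for the
incomplete cells at the two ends. Sliding the window from $qN$ to
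$\alpha n$, we obtain
\begin{align*}
n-\SHIFT_Z(n,\alpha n)&\le q(\Delta+2w)+|qN-\alpha n|\\
&\le\bigl(14\eta/\beta+\dist(\alpha,\beta\mathbb Z)+o(1)\bigr)n.
\end{align*}
Since $14\eta/\beta<\varepsilon$, this proves (c).\qed

\section{Proof of Theorem~\ref{converse}}
Let $m=2\lceil80\delta^{-2}\log n\rceil$ and
$g=\lfloor\delta n/4\rfloor$. Choose $C$ so that $m\le C\log n$ and
$k^mn^{-C}\le n^{-5}$ for all large $n$. Let $\mu_a$ be the expected
length of an LCS of independent uniform words of lengths $a$ and $m-a$.
Concatenating such a pair with an independent pair of lengths $m-a$ and
$a$ shows that $2\mu_a\le\E[L_m]\le\gamma_km$.

Consider subwords $A$ and $B$ of $Z[0,2n)$, in fixed positions, that are
separated by at least $g$ symbols and have $|A|+|B|=m$. The pair $(A,B)$
takes each of its $k^m$ values with probability at most
$k^{-m}+\rho_Z(g)$. So, by Lemma~\ref{concentration}, the inequality
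\begin{equation}\label{typical}
\bigl|\LCS(A,B)-\mu_{|A|}\bigr|\le\delta m/8
\end{equation}
fails with probability at most
$2\exp(-\delta^2m/32)+k^m\rho_Z(g)\le3n^{-5}$. There are $O(n^2m)$ such
pairs. With probability at least $1-1/n$ all of them
satisfy~\eqref{typical}, and we assume from now on that they do. Write
$V=Z[0,n)$ and $W=Z[\alpha n,n+\alpha n)$.

The overlap gives $\LCS(V,W)\ge n-\alpha n$. Next, cut the first
$n-\lceil\delta n/2\rceil$ symbols of $V$ into blocks of length $m/2$,
discarding the remainder. Pair each block with its translate by
$\max(\alpha n,\lceil\delta n/2\rceil)$, which lies in $W$. Every such
pair satisfies~\eqref{typical}, and $\mu_{m/2}=(\gamma_k-o(1))m/2$. Hence
$\LCS(V,W)\ge\gamma_kn-3\delta n/4-o(n)$. This proves the lower bound.

For the upper bound we use the case distinction of~\cite{BH}. Regard a
common subsequence as a set of noncrossing edges $(i,j)$, where $i$ and
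$j$ are the positions in $Z$ of matched symbols of $V$ and $W$. The
\definition{span} of such an edge is $j-i$.

\paragraph{Case 1: some edge $(i,j)$ has span at most $\delta n/2$.}
At most $j-\alpha n$ edges precede this one, and at most $n-i-1$ follow
it. So there are at most $n-\alpha n+\delta n/2$ edges.

\paragraph{Case 2: every edge has span greater than $\delta n/2$.}
Merge the $2n$ symbols of $V$ and $W$ into one list that respects the
order within each word and in which the two ends of every edge are
adjacent. Cut the list into runs of length $m$ and one shorter remainder.
Each cut destroys at most one edge. A full run consists of a subword $A$
of $V$ and a subword $B$ of $W$ with $|A|+|B|=m$. If it contains an edge,
then $A$ and $B$ are separated by at least $\delta n/2-m\ge g$ symbols,
and \eqref{typical} applies. So the number of edges is at most
\[
\frac{2n}m\Bigl(\frac{\gamma_km}2+\frac{\delta m}8+1\Bigr)+m
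=\gamma_kn+\delta n/4+o(n).
\]

In both cases the length is at most
$\max(n-\alpha n,\gamma_kn)+\delta n$ for large $n$.\qed

\begin{thebibliography}{99}

\bibitem{AK}
A.~Andoni and R.~Krauthgamer.
The computational hardness of estimating edit distance.
\emph{SIAM J. Comput.}, 39(6), 2010.

\bibitem{AKO}
A.~Andoni, R.~Krauthgamer, and K.~Onak.
Polylogarithmic approximation for edit distance and the asymmetric query
complexity. arXiv:1005.4033, 2010.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{Bradley}
R.~C. Bradley.
Basic properties of strong mixing conditions. A survey and some open
questions. \emph{Probab. Surv.}, 2:107--144, 2005.

\bibitem{BH}
B.~Bukh and R.~Hogenson.
Length of the longest common subsequence between overlapping words.
arXiv preprint, March 2018.

\bibitem{CS}
V.~Chv\'atal and D.~Sankoff.
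Longest common subsequences of two random sequences.
\emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{GMR}
S.~Ganguly, E.~Mossel, and M.~Z. R\'acz.
Sequence assembly from corrupted shotgun reads.
arXiv:1601.07086, 2016.

\bibitem{KN}
S.~Khot and A.~Naor.
Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.}, 334:821--852, 2006.

\bibitem{KR}
R.~Krauthgamer and Y.~Rabani.
Improved lower bounds for embeddings into $L_1$.
\emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem{OpenAI}
OpenAI.
Edit distance in $\ell_1$: matching bounds up to constants in the
exponent. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{Villani}
C.~Villani.
\emph{Topics in Optimal Transportation}.
American Mathematical Society, 2003.

\bibitem{Wits}
H.~S. Witsenhausen.
On sequences of pairs of dependent random variables.
\emph{SIAM J. Appl. Math.}, 28:100--113, 1975.

\end{thebibliography}
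\end{document}
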